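\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\xa}{x_{\mathrm{avg}}}

\title{Quantized Consensus over Random Links:\\
A Short Proof of the $\epsilon$-Consensus Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Kar and Moura on average
consensus with dithered, finite-range quantizers. The setting is theirs:
i.i.d.\ undirected graphs that are connected in the mean, independent uniform
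dither, weights that are square summable but not summable, and bounded initial
data. The theorem bounds from below the probability that the sensors agree in
the limit on a value within $\epsilon$ of the initial average. The original
proof follows the average and the disagreement separately, with a convergence
theorem and a maximal inequality for each. We use one second-moment estimate,
for the Euclidean distance from the state to a point of the consensus line.
With that point at the origin, the estimate bounds the probability of
saturation. With that point at the average reached at a late time, it shows that
the states form a Cauchy sequence almost surely. No martingale convergence
theorem or stochastic approximation theorem is needed, and the resulting bound
is strictly better than the original one. We also show that saturation has
probability zero if the outermost quantizer levels enclose the initial data and
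no weight exceeds the reciprocal of the largest degree.
\end{abstract}

\textbf{Keywords:} Consensus, dither, random link failures, quantizer
saturation, stopping time, Fej\'er monotonicity

\section{Introduction}
\label{sec:intro}

The subject of this paper is distributed averaging when links fail at random and
each message takes one of finitely many values. Kar and Moura~\cite{KM} proved a
performance guarantee for this problem, and our purpose is to prove it more
simply. We first recall the existing arguments.

\textbf{Literature review.}
Decaying weights are the usual remedy for noise in consensus
iterations~\cite{HM,KMnoise}; see~\cite{LW} for general random graphs and noise
models. The customary convergence proof has two halves. A Lyapunov argument
drives the disagreement to zero, and a martingale argument makes the average
converge. The shortest version we know applies the Robbins--Siegmund
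theorem~\cite{RS} to the squared Euclidean disagreement and martingale
convergence to the average. A recent instance is~\cite{GKSS}.

Optimization theory offers another route. If a sequence never moves away from
any point of a set, and comes arbitrarily close to that set, then it is Cauchy.
This is a basic fact about Fej\'er monotone sequences~\cite[Ch.~5]{BC}, whose
stochastic counterparts are studied in~\cite{CP}. Neri, Pischke, and
Powell~\cite{NPP} replace martingale convergence by Ville's maximal
inequality~\cite{Ville}, started at a time when the expected error is small.
Pischke and Powell~\cite{PP} develop such results for problems with many
solutions.

\textit{Earlier work on quantized consensus.}
Aysal, Coates, and Rabbat~\cite{ACR} use in consensus the fact that uniform
dither turns a quantizer into unbiased random rounding. Carli, Fagnani, Frasca,
and Zampieri~\cite{CFFZ} confine the states of quantized gossip by a convexity
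argument. Lee, Michelusi, and Scutari~\cite{LMS} prove convergence of a different
finite-rate algorithm on directed graphs.

Reference~\cite{KM} studies an algorithm with infinitely many quantizer levels,
called QC, and its finite-range version QCF, which aborts upon saturation. Its
analysis culminates in a lower bound on the probability of $\epsilon$-consensus
for QCF~\cite[Theorem~17]{KM}. The proof describes the quantization error through
the Schuchman conditions. It obtains convergence of QC from a theorem on Markov
processes~\cite{NH} together with the martingale convergence theorem. It then
bounds the excursions of the disagreement by a supermartingale inequality and
those of the average by a submartingale inequality, and combines the two. We
know of no other proof of this bound.

\textbf{Contributions of this paper.}
We prove that theorem under its original hypotheses: i.i.d.\ graphs with mean
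Laplacian $\Lb$ satisfying $\lambda_2(\Lb)>0$, independent uniform dither,
positive weights with divergent sum and convergent sum of squares, and bounded
initial data. The weights need not be small or monotone.

The potential $\bx^T\Lb\bx$ of~\cite{KM} does not see the average of $\bx$. This
is why convergence and boundedness must each be proved twice there. We use
instead the distance $\|\bx-z\one\|$ to a point of the consensus line, and call
$z$ the \emph{anchor}. This distance controls the whole state. Since every
Laplacian annihilates $\one$, one estimate (Lemma~\ref{lem:key}) holds for all
anchors. The anchor $z=0$ bounds the probability of saturation, and the anchor
$z=\xa(k)$, the average at a late time $k$, proves convergence. Beyond
elementary properties of probabilities and conditional expectations, we use only
Markov's inequality and Fatou's lemma. In particular, convergence requires
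neither of the two theorems invoked in the Robbins--Siegmund route. Of the three
error terms in the bound of~\cite{KM}, one disappears and the other two become
smaller (Theorem~\ref{thm:main}).

The individual devices are known. The one-step expansion is routine, the
stopping argument is the one behind the inequalities of Kolmogorov and Ville, and
the normalization by an infinite product follows~\cite[Lemma~9]{KM}. The Cauchy
argument is a concrete case of the Fej\'er approach of~\cite{BC,NPP,PP}. Our
contribution is to reduce both the convergence and the sample path analysis
of~\cite{KM} to the same elementary estimate.

As a complement, the convexity argument of~\cite{CFFZ} shows that QCF almost
surely never saturates when its outermost levels enclose the data and the
weights are at most the reciprocal of the largest degree
(Proposition~\ref{prop:nosat}). The main proof does not use this.

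\textbf{Organization of the paper.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:QC} proves the anchored
estimate and the convergence of QC. Section~\ref{sec:QCF} treats QCF and proves
the main theorem, and Section~\ref{sec:conclusion} concludes. The Appendix derives
from the same estimate some companion results of~\cite{KM} that the main theorem
does not need.

\section{Dithered Consensus: Model and Notation}
\label{sec:model}

\subsection{Preliminaries: Graphs and Averages}

There are $N\ge2$ sensors, with deterministic initial state
$\bx(0)\in\mathbb{R}^N$. We write $\|\cdot\|$ for the Euclidean norm, $\one$ for
the all-ones vector, and $\mathcal{C}=\mathbb{R}\one$ for the consensus line. The
average at time $i$ is $\xa(i)=\one^T\bx(i)/N$, so that $\xa(i)\one$ is the point
of $\mathcal{C}$ nearest to $\bx(i)$. The target value is $r=\xa(0)$.

At time $i$ the sensors communicate over a simple undirected graph with Laplacian
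$L(i)$. In it, sensor $n$ has neighbor set $\Omega_n(i)$ and degree $d_n(i)$. For
every $\by\in\mathbb{R}^N$,
\[
0\le \by^TL(i)\by=\sum_{\text{edges }\{n,l\}}(y_n-y_l)^2
\le\sum_{n<l}(y_n-y_l)^2=N\|\by\|^2-(\one^T\by)^2 .
\]
Hence
\begin{equation}
\label{eq:L}
L(i)\one=\mathbf{0},\qquad \|L(i)\by\|\le N\|\by\| .
\end{equation}

\subsection{Dithered Quantization: Random Rounding}

The quantizer with step $\Delta>0$ is defined by $q(y)=m\Delta$ for
$(m-\frac12)\Delta\le y<(m+\frac12)\Delta$, $m\in\mathbb{Z}$. We need only the
following standard property, see~\cite{ACR}.

\begin{lemma}[Random rounding]
\label{lem:round}
Let $y\in\mathbb{R}$ and let $\nu$ be uniform on $[-\Delta/2,\Delta/2)$. Then
$q(y+\nu)$ equals $\lfloor y/\Delta\rfloor\Delta$ or $\lceil y/\Delta\rceil\Delta$,
has mean $y$, and has variance at most $\Delta^2/4$.
\end{lemma}

\begin{IEEEproof}
Write $y=(m+f)\Delta$ with $m\in\mathbb{Z}$ and $0\le f<1$. The output is
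$(m+1)\Delta$ if $\nu\ge(\frac12-f)\Delta$, which has probability $f$, and is
$m\Delta$ otherwise. Its mean is $y$ and its variance is $f(1-f)\Delta^2$.
\end{IEEEproof}

\subsection{QC Algorithm: Statement and Assumptions}
\label{sec:assumptions}

The QC algorithm of~\cite{KM} is
\begin{equation}
\label{eq:QC}
x_n(i+1)=\bigl(1-\alpha(i)d_n(i)\bigr)x_n(i)
+\alpha(i)\sum_{l\in\Omega_n(i)}q\bigl(x_l(i)+\nu_{nl}(i)\bigr).
\end{equation}
The following three assumptions are in force throughout the paper.

\textbf{Random links.}
The Laplacians $L(i)$ are i.i.d., and the second smallest eigenvalue
$\lambda=\lambda_2(\Lb)$ of their mean $\Lb$ is positive. Links may be dependent
within one iteration. The set of links that occur with positive probability is
denoted by $\mathcal{M}$.

\textbf{Dither.}
The $\nu_{nl}(i)$ are i.i.d., uniform on $[-\Delta/2,\Delta/2)$, and independent
of the graphs.

\textbf{Persistence.}
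The weights $\alpha(i)>0$ are deterministic, $\sum_{i\ge0}\alpha(i)=\infty$, and
$A=\sum_{i\ge0}\alpha^2(i)<\infty$.

We use the constants
\begin{equation}
\label{eq:constants}
\sigma^2=\frac{|\mathcal{M}|\Delta^2}{2},\qquad
\gamma(i)=\alpha^2(i)\max\bigl(N^2,\lambda\sigma^2\bigr),\qquad
\Gamma_k=\prod_{j\ge k}\bigl(1+\gamma(j)\bigr).
\end{equation}
Since $A<\infty$, each $\Gamma_k$ is finite and $\Gamma_k\to1$.

\textbf{Vector form.}
Let $\F_i$ be generated by the graphs and dithers at times before $i$. For each
fixed $i$, the state $\bx(i)$ is $\F_i$-measurable and bounded. The
update~\eqref{eq:QC} reads
\begin{equation}
\label{eq:vector}
\bx(i+1)=\bigl(I-\alpha(i)L(i)\bigr)\bx(i)+\alpha(i)\bw(i),\qquad
w_n(i)=\sum_{l\in\Omega_n(i)}\bigl[q\bigl(x_l(i)+\nu_{nl}(i)\bigr)-x_l(i)\bigr].
\end{equation}
There are at most $2|\mathcal{M}|$ bracketed terms in all, each with its own
dither. Given $\F_i$ and $L(i)$ they are independent, and by
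Lemma~\ref{lem:round} they are centered with variance at most $\Delta^2/4$.
Therefore
\begin{equation}
\label{eq:noise}
\E[\bw(i)\mid\F_i,L(i)]=\mathbf{0},\qquad
\E\bigl[(\one^T\bw(i))^2\mid\F_i\bigr]=\E\bigl[\|\bw(i)\|^2\mid\F_i\bigr]\le\sigma^2 .
\end{equation}

\section{Dithered Consensus: Infinitely Many Levels}
\label{sec:QC}

Subsection~\ref{sec:key} proves the estimate on which the paper rests.
Subsections~\ref{sec:conv} and~\ref{sec:mse} show that QC converges and bound the
error of its limit.

\subsection{QC Algorithm: Distance to an Anchor}
\label{sec:key}

We write $i\wedge\tau=\min(i,\tau)$. Stopping times refer to $\{\F_i\}$ and may
be infinite.

\begin{lemma}[Anchored estimate]
\label{lem:key}
Let $k\ge0$, let $z$ be a bounded $\F_k$-measurable real random variable, and put
$\bu(i)=\bx(i)-z\one$. For every $i\ge k$,
\begin{equation}
\label{eq:step}
\E\bigl[\|\bu(i+1)\|^2\mid\F_i\bigr]\le
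\bigl(1+N^2\alpha^2(i)\bigr)\|\bu(i)\|^2-2\alpha(i)\,\bu(i)^T\Lb\bu(i)
+\sigma^2\alpha^2(i),
\end{equation}
and, for every stopping time $\tau\ge k$,
\begin{equation}
\label{eq:key}
\E\bigl[1+\lambda\|\bu(i\wedge\tau)\|^2\bigr]\le
\Gamma_k\,\E\bigl[1+\lambda\|\bu(k)\|^2\bigr].
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $L(i)\one=\mathbf{0}$, we have
$\bu(i+1)=\bu(i)-\alpha(i)L(i)\bu(i)+\alpha(i)\bw(i)$. Expand the squared norm and
condition on $\F_i$. The cross terms containing $\bw(i)$ vanish
by~\eqref{eq:noise}, and $\E[L(i)\mid\F_i]=\Lb$. Bounding $\|L(i)\bu(i)\|^2$
by~\eqref{eq:L} and the noise term by~\eqref{eq:noise} gives~\eqref{eq:step}.

Put $\Phi(i)=1+\lambda\|\bu(i)\|^2$. Dropping the nonpositive middle term
of~\eqref{eq:step} gives
\[
\E[\Phi(i+1)-\Phi(i)\mid\F_i]\le
\alpha^2(i)\bigl(\lambda\sigma^2+N^2\lambda\|\bu(i)\|^2\bigr)\le\gamma(i)\Phi(i).
\]
Multiply by the indicator $\mathbb{I}(\tau>i)$, which is $\F_i$-measurable, and
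take expectations:
\[
\E\bigl[\Phi((i+1)\wedge\tau)\bigr]-\E\bigl[\Phi(i\wedge\tau)\bigr]
\le\gamma(i)\,\E\bigl[\mathbb{I}(\tau>i)\Phi(i)\bigr]
\le\gamma(i)\,\E\bigl[\Phi(i\wedge\tau)\bigr].
\]
Iterating from time $k$ proves~\eqref{eq:key}.
\end{IEEEproof}

\subsection{QC Algorithm: The Cauchy Property}
\label{sec:conv}

The first application of Lemma~\ref{lem:key} recovers~\cite[Theorems~2 and~3]{KM}.

\begin{theorem}[QC: almost sure consensus]
\label{thm:conv}
For every $\bx(0)\in\mathbb{R}^N$ there is a finite random variable $\theta$ such
that $\bx(i)\to\theta\one$ almost surely.
\end{theorem}

\begin{IEEEproof}
Let $e_k=\E\|\bx(k)-\xa(k)\one\|^2$, and use the anchor $z=\xa(k)$. Then $\bu(k)$
is orthogonal to $\one$, so $\bu(k)^T\Lb\bu(k)\ge\lambda\|\bu(k)\|^2$. Also
$e_{k+1}\le\E\|\bu(k+1)\|^2$, because $z\one\in\mathcal{C}$. For all large $k$ we
have $N^2\alpha(k)\le\lambda$, and then~\eqref{eq:step} with $i=k$ gives
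\[
\lambda\alpha(k)e_k\le e_k-e_{k+1}+\sigma^2\alpha^2(k).
\]
Summing shows that $\sum_k\alpha(k)e_k<\infty$. As $\sum_k\alpha(k)=\infty$, it
follows that $\liminf_k e_k=0$.

Set $\delta_k=\bigl(\Gamma_k(1+\lambda e_k)-1\bigr)/\lambda$. Since
$\Gamma_k\to1$, we have $\inf_k\delta_k=0$. Inequality~\eqref{eq:key} says that
\begin{equation}
\label{eq:delta}
\E\|\bx(i\wedge\tau)-\xa(k)\one\|^2\le\delta_k,\qquad i\ge k .
\end{equation}
Fix $t>0$, and let $\tau_k$ be the first $i\ge k$ with
$\|\bx(i)-\xa(k)\one\|\ge t$. By~\eqref{eq:delta} and Markov's inequality,
$\Prob[\tau_k\le i]\le\delta_k/t^2$ for all $i\ge k$. Hence
\[
\Prob[\tau_k<\infty\text{ for every }k]\le\inf_k\delta_k/t^2=0 .
\]
Apply this to $t=1,\frac12,\frac13,\dots$. Almost surely, for each such $t$, the
states eventually stay in one ball of radius $t$ centered on $\mathcal{C}$. They
therefore form a Cauchy sequence whose limit lies in $\mathcal{C}$.
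\end{IEEEproof}

\subsection{QC Algorithm: Error of the Limit}
\label{sec:mse}

The next computation is that of~\cite[Lemma~5]{KM}, with the variance bound of
Lemma~\ref{lem:round}.

\begin{lemma}
\label{lem:mse}
The limit in Theorem~\ref{thm:conv} satisfies $\E[(\theta-r)^2]\le\sigma^2A/N^2$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:vector}, $\xa(i)-r=N^{-1}\sum_{j<i}\alpha(j)\one^T\bw(j)$.
By~\eqref{eq:noise} the summands are orthogonal and
$\E[(\xa(i)-r)^2]\le\sigma^2A/N^2$. Let $i\to\infty$ and apply Fatou's lemma.
\end{IEEEproof}

\section{Dithered Consensus: Finitely Many Levels}
\label{sec:QCF}

We recall QCF in Subsection~\ref{sec:QCFdef}, bound the excursions of the state
in Subsection~\ref{sec:exc}, and prove the main theorem in
Subsection~\ref{sec:main}. Subsection~\ref{sec:nosat} treats small weights.

\subsection{QCF Algorithm: Definition}
\label{sec:QCFdef}

Let $b>0$ and assume that $|x_n(0)|\le b$ for all $n$. For an integer $p\ge1$,
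the quantizer now has only the levels $0,\pm\Delta,\dots,\pm p\Delta$. The QCF
state $\widetilde{\bx}(i)$ starts at $\bx(0)$ and follows~\eqref{eq:QC} as long as
\begin{equation}
\label{eq:test}
|\widetilde{x}_l(i)+\nu_{nl}(i)|<\bigl(p+\tfrac12\bigr)\Delta
\qquad\text{for all $n$ and all $l\in\Omega_n(i)$.}
\end{equation}
If~\eqref{eq:test} ever fails, we say that QCF \emph{saturates}; all states are
then set to zero and remain there. We run QC and QCF with the same graphs and
dithers, so that they agree until saturation.

\subsection{QC Algorithm: Probability of a Large Excursion}
\label{sec:exc}

The second application of Lemma~\ref{lem:key} puts the anchor at the origin.

\begin{lemma}
\label{lem:exc}
For every $\bx(0)\in\mathbb{R}^N$ and $a>0$, the QC states satisfy
\[
\Prob\bigl[\|\bx(i)\|\ge a\text{ for some }i\ge0\bigr]\le
\frac{\bigl(1+\lambda\|\bx(0)\|^2\bigr)\Gamma_0}{1+\lambda a^2}.
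\]
\end{lemma}

\begin{IEEEproof}
In~\eqref{eq:key}, take $k=0$, $z=0$, and $\tau$ the first time at which the norm
of the state is at least $a$. The left side is at least
$(1+\lambda a^2)\Prob[\tau\le i]$. Let $i\to\infty$.
\end{IEEEproof}

\subsection{QCF Algorithm: Probability of $\epsilon$-Consensus}
\label{sec:main}

\begin{theorem}[Main theorem]
\label{thm:main}
Under the assumptions of Subsection~\ref{sec:assumptions}, let $|x_n(0)|\le b$ for
all $n$. Then the QCF states converge almost surely to a common finite limit,
and for every $\epsilon>0$,
\begin{equation}
\label{eq:main}
T:=\Prob\Bigl[\lim_{i\to\infty}\max_{n}|\widetilde{x}_n(i)-r|<\epsilon\Bigr]
\ge1-\frac{|\mathcal{M}|\Delta^2A}{2N^2\epsilon^2}
-\frac{(1+N\lambda b^2)\,\Gamma_0}{1+\lambda p^2\Delta^2}.
\end{equation}
In particular, the bound of~\cite[Theorem~17]{KM} holds:
\begin{equation}
\label{eq:KM}
T>1-\frac{2|\mathcal{M}|\Delta^2A}{3N^2\epsilon^2}
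-\frac{\Bigl[2Nb^2+\frac{4|\mathcal{M}|\Delta^2}{3N}A\Bigr]^{1/2}}{p\Delta}
-\frac{(1+N\lambda_Nb^2)\prod_{j\ge0}(1+g(j))}{1+\frac12\lambda p^2\Delta^2},
\end{equation}
where $\lambda_N$ is the largest eigenvalue of $\Lb$ and
\begin{equation}
\label{eq:g}
g(j)=\alpha^2(j)\max\left(\frac{\lambda_N^3+4N^2\lambda_N}{\lambda},\
\frac{2|\mathcal{M}|\Delta^2\lambda_N}{3}\right).
\end{equation}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:conv}, $\widetilde{\bx}(i)$ converges almost surely: to
$\mathbf{0}$ if QCF saturates, and to $\theta\one$ otherwise. Since
$|\nu_{nl}(i)|\le\Delta/2$, saturation forces $\|\bx(i)\|\ge p\Delta$ for some
$i$. Thus
\[
1-T\le\Prob\bigl[|\theta-r|\ge\epsilon\bigr]
+\Prob\bigl[\|\bx(i)\|\ge p\Delta\text{ for some }i\bigr].
\]
Bound the first term by Lemma~\ref{lem:mse} and Markov's inequality. Bound the
second by Lemma~\ref{lem:exc}, using $\|\bx(0)\|^2\le Nb^2$. This
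proves~\eqref{eq:main}.

Because $\lambda\le\lambda_N$, we have $\gamma(j)\le g(j)$. So the two terms
subtracted in~\eqref{eq:main} are at most the first and the third subtracted
in~\eqref{eq:KM}, respectively. The remaining term of~\eqref{eq:KM} is positive,
which gives the strict inequality.
\end{IEEEproof}

\subsection{QCF Algorithm: Small Weights and a Numerical Example}
\label{sec:nosat}

Theorem~\ref{thm:main} allows weights so large that the coefficient
$1-\alpha(i)d_n(i)$ in~\eqref{eq:QC} is negative. When this does not happen, a
convexity argument as in~\cite{CFFZ} gives more. Let $d_{\max}$ be the largest
degree that occurs with positive probability.

\begin{proposition}[QCF: no saturation]
\label{prop:nosat}
In the setting of Theorem~\ref{thm:main}, suppose also that $b\le p\Delta$ and
that $\alpha(i)d_{\max}\le1$ for all $i$. Then QCF almost surely never saturates,
and
\begin{equation}
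\label{eq:nosat}
T\ge1-\frac{|\mathcal{M}|\Delta^2A}{2N^2\epsilon^2}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
The endpoints of $J=[-p\Delta,p\Delta]$ are quantizer levels. By
Lemma~\ref{lem:round}, if all QC states lie in $J$ at time $i$, so do all messages
sent at that time. The update~\eqref{eq:QC} is a convex combination of a state and
messages, so by induction all states remain in $J$. Almost surely no dither
equals $-\Delta/2$, and then~\eqref{eq:test} never fails. Lemma~\ref{lem:mse} and
Markov's inequality give~\eqref{eq:nosat}.
\end{IEEEproof}

Replace the weights $\alpha(i)$ by $s\alpha(i)$ and let $s\to0$. If
$b\le p\Delta$, Proposition~\ref{prop:nosat} applies for all small $s$ and gives
$T\to1$. This limit is called the zero-rate probability of $\epsilon$-consensus
in~\cite{KM}, and the discussion following Proposition~18 there describes it as
strictly below one. That remark does not hold when $b\le p\Delta$. The formal
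statement there is only a lower bound on the limit, and is unaffected.

For an example, take the parameters of the numerical study in~\cite{KM}: a fixed
connected $6$-regular graph with $N=230$ and $|\mathcal{M}|=690$, with $b=30$,
$\epsilon=0.05$, and $\alpha(i)=0.001/(i+1)$. The right side of~\eqref{eq:KM} is
negative unless $p\Delta>\sqrt{2N}\,b>643$. With only three levels, $p=1$ and
$\Delta=30$, inequality~\eqref{eq:nosat} gives $T>0.996$. Both bounds concern the
limit and say nothing about the speed of convergence.

\section{Conclusion}
\label{sec:conclusion}

For dithered consensus over i.i.d.\ graphs connected in the mean, with persistent
weights, convergence and the saturation bound are two cases of one estimate on the
distance to a point of the consensus line. Together with the variance of the
average, this estimate proves the $\epsilon$-consensus theorem of Kar and Moura
for bounded initial data, under the original hypotheses and with one error term
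fewer.

\appendices

\section{Further Consequences of Lemma~\ref{lem:key}}

Mean square convergence is proved in~\cite[Lemma~4]{KM} for weights that decay as
a power of $i$; see also~\cite{LW}. The persistence assumption alone suffices.

\begin{corollary}
In Theorem~\ref{thm:conv}, $\E\|\bx(i)-\theta\one\|^2\to0$ and $\E[\theta]=r$.
\end{corollary}

\begin{IEEEproof}
Take $\tau=\infty$ in~\eqref{eq:delta}. Fatou's lemma gives
$\E\|\theta\one-\xa(k)\one\|^2\le\delta_k$, so
$\E\|\bx(i)-\theta\one\|^2\le4\delta_k$ for all $i\ge k$. Since
$\inf_k\delta_k=0$, the first claim follows. The second follows from the first,
because $\E[\xa(i)]=r$ by~\eqref{eq:vector} and~\eqref{eq:noise}.
\end{IEEEproof}

A third anchor, $z=r$, gives the sample path bound~\cite[Theorem~12]{KM}. That
bound is~\eqref{eq:path} with $\frac{4|\mathcal{M}|\Delta^2}{3N}A$ added under the
square root and with $\Gamma_0$ enlarged to $\prod_{j\ge0}(1+g(j))$.

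\begin{corollary}
For every $\bx(0)\in\mathbb{R}^N$ and $a>0$, the QC states satisfy
\begin{equation}
\label{eq:path}
\Prob\Bigl[\sup_{i\ge0}\|\bx(i)\|>a\Bigr]\le\frac{\sqrt{2Nr^2}}{a}
+\frac{\bigl(1+\bx(0)^T\Lb\bx(0)\bigr)\Gamma_0}{1+\frac12\lambda a^2}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $\tau$ be as in Lemma~\ref{lem:exc}. We have
$\frac12\|\by\|^2\le Nr^2+\|\by-r\one\|^2$ for all $\by$, and
$\lambda\|\bx(0)-r\one\|^2\le\bx(0)^T\Lb\bx(0)$. Hence~\eqref{eq:key} with $k=0$
and $z=r$ gives
\[
\bigl(1+\tfrac12\lambda a^2\bigr)\Prob[\tau\le i]
\le\E\bigl[1+\tfrac12\lambda\|\bx(i\wedge\tau)\|^2\bigr]
\le\lambda Nr^2+\bigl(1+\bx(0)^T\Lb\bx(0)\bigr)\Gamma_0 .
\]
Letting $i\to\infty$ yields~\eqref{eq:path} with $h=2Nr^2/a^2$ in place of its
first term $\sqrt{h}$. If $h\le1$, then $h\le\sqrt{h}$. If $h>1$,
then~\eqref{eq:path} is trivial.
\end{IEEEproof}

\end{document}
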